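# Generalized Newton Methods for Flat Cracks with Nonpenetration Condition: Local Convergence Uniform in the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

The undamped semismooth Newton method for penalized elastic crack problems is known to converge superlinearly in a neighborhood that depends on the penalty parameter $\gamma$. It is shown that the radius of this neighborhood, measured in displacement and contact force, can be chosen independently of all large $\gamma$. The cracks are assumed to be flat and interior, and each of them is open or compressed somewhere. The material is homogeneous near each crack and, in three dimensions, isotropic there. Neither a maximum principle for the elasticity operator nor weak interaction between the cracks is required. In this neighborhood an algebraic error bound holds uniformly in $\gamma$. In two dimensions the error decreases linearly, at a rate independent of $\gamma$, down to the level of the penalization error. In three dimensions the same is proved under an additional nondegeneracy condition.

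*Keywords: variational inequality; semismooth Newton method; active sets; penalization; cracks with nonpenetration; linear elasticity*

## 1. INTRODUCTION

The subject of this article is Newton's method for elastic bodies whose crack faces may touch but not overlap. Such models are variational inequalities [1]. Hintermüller, Kovtunenko, and Kunisch [2] replace the constraint by a quadratic penalty with parameter $\gamma$ and apply an undamped semismooth Newton method. Their Theorem 2.1 gives local superlinear convergence for each fixed $\gamma$. They point out that the radius guaranteed by this theorem tends to zero as $\gamma\to\infty$, which is the limit in which the constraint is recovered.

Later results for elastic contact [3, 4] also give local superlinear convergence for a fixed regularization. Large parameters are commonly reached by path-following [5], and global rates are available if the Newton step is modified [6]. The unmodified iteration converges globally under a maximum principle [7] and, after discretization, for small perturbations of M-matrices [2, 8, 9]. For planar cracks in homogeneous isotropic solids, a Papkovich–Neuber representation leads to a monotone active set method [10]. Recently, Papadopoulos and Hintermüller [11] proved sublinear convergence in function space of the unpenalized active set method for a scalar two-dimensional thin obstacle problem. They also observed numerically, including for elasticity, an initial phase of mesh-independent linear convergence. We are not aware of a $\gamma$-independent radius or rate for the undamped method in elasticity without a sign or smallness condition on the operator.

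Our aim is to prove such results. We consider finitely many flat interior cracks in a Lipschitz body in $\mathbb R^d$, $d=2,3$. The elasticity tensor is constant near each crack, and isotropic there if $d=3$. Elsewhere it is only measurable. Each crack must be open or compressed somewhere; for a single crack this condition can be dropped. Let $(u^\gamma,\mu^\gamma)$ be the penalized displacement and normal stress, and let $I(u^{(0)})$ be the initial inactive set. We find $\rho,\gamma_0>0$ such that, whenever

$$\gamma\ge\gamma_0,\qquad \|u^{(0)}-u^\gamma\|_{H^1}+\int_{I(u^{(0)})}|\mu^\gamma|\,ds\le\rho, \tag{1}$$

the following assertions hold with constants $C$ and $q<1$ independent of $\gamma$.

- The algorithm of [2] converges superlinearly (Theorem 3.1). In particular, the solution for one fixed, sufficiently large parameter is a valid starting point for all larger ones.
- The error satisfies $\|u^{(n)}-u^\gamma\|_{H^1}\le Cn^{-1/32}$ (Theorem 4.1).
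- For $d=2$, the crack opening of $u^{(n)}$ differs from that of the constrained solution by at most $C(q^n+\gamma^{-1})$ in the maximum norm. For $d=3$ this holds under the nondegeneracy condition (G) of section 2.4 (Theorem 4.2).

These results are local and concern the continuous problem. The onset of the superlinear phase may depend on $\gamma$. Curved cracks and general coefficients at the crack, which [2] allows for fixed $\gamma$, are not covered.

The starting point is the use of the sum of all components as a merit function in [8, 9], which works for small perturbations of an M-matrix. Here the perturbation is smoothing but need not be small. We therefore use a weighted integral, whose weight is built from an adjoint state and cancels the perturbation at the solution. This requires strict complementarity in the sense of capacity, which we derive from a theorem of Focardi and Spadaro [12]. The rates rely on an adaptation of a barrier argument of Caffarelli, Ros-Oton, and Serra [13].

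Section 2 reduces the problem to the cracks and describes the contact zone. Section 3 constructs the merit functional and establishes the uniform radius. The rates are proved in section 4.

## 2. THE CRACK PROBLEM AND ITS REDUCTION

### 2.1. The Constrained and the Penalized Problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Its boundary is split into a Dirichlet part $\Gamma_D$ of positive measure and a Neumann part $\Gamma_N$, which carries a traction $g\in L^2(\Gamma_N)^d$. The tensor $c_{ijkl}(x)$ is bounded and measurable, has the usual symmetries, and is uniformly positive definite on symmetric matrices. We assume the following.

**(A1)** The crack set is $\Gamma_C=\Gamma_1\cup\dots\cup\Gamma_N$. Each $\Gamma_j$ is a bounded $C^{1,1}$ domain in a hyperplane $\Pi_j$ (an open segment if $d=2$). The closures $\bar\Gamma_j$ are pairwise disjoint and lie in $\Omega$.

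**(A2)** In a neighborhood of each $\bar\Gamma_j$ the tensor is constant. If $d=3$, this constant tensor is isotropic.

Put $\Omega_C=\Omega\setminus\bar\Gamma_C$ and $H=\{u\in H^1(\Omega_C)^d:u=0\text{ on }\Gamma_D\}$. With the linear strain $\varepsilon(u)$, the unit normal $\nu$, and the jump $[\![u]\!]$ across $\Gamma_C$, define

$$a(u,v)=\int_{\Omega_C}c_{ijkl}\varepsilon_{kl}(u)\varepsilon_{ij}(v)\,dx,\qquad \Lambda u=[\![u]\!]\cdot\nu .$$

By Korn's inequality $a$ is coercive on $H$. The crack problem is

$$\text{minimize }\tfrac12a(u,u)-\int_{\Gamma_N}g\cdot u\,ds\quad\text{over }u\in H\text{ subject to }\Lambda u\ge0. \tag{$P$}$$

Its solution is denoted by $u^*$. The multiplier $\lambda\ge0$ is defined by $a(u^*,v)-\langle\lambda,\Lambda v\rangle=\int_{\Gamma_N}g\cdot v\,ds$ for $v\in H$. Our last assumption is:

**(A3)** On no $\Gamma_j$ do both $\Lambda u^*$ and $\lambda$ vanish identically.

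For $\gamma>0$ let $u^\gamma$ solve

$$\text{minimize }\tfrac12a(u,u)-\int_{\Gamma_N}g\cdot u\,ds+\frac\gamma2\int_{\Gamma_C}\min(\Lambda u,0)^2\,ds\quad\text{over }u\in H, \tag{$P_\gamma$}$$

and set $\mu^\gamma=\gamma\min(\Lambda u^\gamma,0)$. The method of [2] reads as follows.

**Algorithm 1.**

**(0)** *Take $u^{(0)}\in H$ and $n=0$.*

**(1)** *Put $A(u^{(n)})=\{x\in\Gamma_C:\Lambda u^{(n)}<0\}$ and $I(u^{(n)})=\Gamma_C\setminus A(u^{(n)})$. Let $\chi_n$ be the characteristic function of $A(u^{(n)})$.*

**(2)** *Find $u^{(n+1)}\in H$ such that, with $\mu^{(n+1)}=\gamma\chi_n\Lambda u^{(n+1)}$,*

$$a(u^{(n+1)},v)+\int_{\Gamma_C}\mu^{(n+1)}\Lambda v\,ds=\int_{\Gamma_N}g\cdot v\,ds\qquad\text{for all }v\in H.$$

**(3)** *Increase $n$ by one and return to step 1.*

If two consecutive active sets agree, the sequence becomes stationary at $u^\gamma$, so we omit the stopping test. By [2, Theorem 2.1], for each $\gamma$ there is an $H^1$-neighborhood of $u^\gamma$ from which the iterates converge superlinearly:

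$$\|u^{(n+1)}-u^\gamma\|_{H^1}+\|\mu^{(n+1)}-\mu^\gamma\|_{L^2(\Gamma_C)}=o\big(\|u^{(n)}-u^\gamma\|_{H^1}\big). \tag{2}$$

From now on (A1)–(A3) are in force and $\gamma\ge1$. Generic positive constants $C,c$ depend only on the geometry, the tensor, and $g$.

### 2.2. Reduced Problems

Let $\Pi$ be the disjoint union of the $\Pi_j$. Balls and convolutions always refer to a single $\Pi_j$. The operator $\Lambda$ maps $H$ continuously onto

$$V=H^{1/2}_{00}(\Gamma_C)=\{v\in H^{1/2}(\Pi):v=0\text{ a.e. outside }\Gamma_C\},$$

which is compactly embedded in $L^2(\Gamma_C)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Gamma_C)$ and $(\cdot,\cdot)$ for the $L^2$ product.

Let $H_0=\ker\Lambda$, and let $E$ be the inverse of $\Lambda$ on the $a$-orthogonal complement of $H_0$. Let $\bar u\in H_0$ solve $a(\bar u,z)=\int_{\Gamma_N}g\cdot z\,ds$ for $z\in H_0$. Define

$$\langle Sv,z\rangle=a(Ev,Ez),\qquad \langle f,v\rangle=\int_{\Gamma_N}g\cdot Ev\,ds .$$

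The operator $S:V\to V^*$ is symmetric, bounded, and coercive. Each of $u^*$, $u^\gamma$, and $u^{(n)}$, $n\ge1$, has the form $\bar u+Ew$ with $w$ its normal jump. Denoting the jumps by $w^*$, $w^\gamma$, $w_n$ and putting $\lambda^\gamma=-\mu^\gamma\ge0$, we have

$$Sw^*=f+\lambda,\qquad Sw^\gamma=f+\lambda^\gamma,\qquad (S+\gamma\chi_n)w_{n+1}=f. \tag{3}$$

**Remark 2.1.** If $N=1$ and (A3) fails, then $f=0$. Hence $u^{(1)}=u^\gamma=u^*$ for every start. For a single crack, all theorems below therefore hold for every load.

Given $\kappa_j>0$, let $L=\kappa_j(-\Delta)^{1/2}$ on $\Pi_j$. Thus

$$\langle Lv,z\rangle=\frac12\sum_j\iint_{\Pi_j\times\Pi_j}(v(x)-v(y))(z(x)-z(y))\,k(x-y)\,dx\,dy,$$

where $k$ is a positive multiple of $|x|^{-d}$ on each $\Pi_j$. The seminorm $\|v\|=\langle Lv,v\rangle^{1/2}$ is an equivalent norm on $V$. Equations involving $L$ are understood on $\Gamma_C$, that is, tested with $V$.

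**Proposition 2.1.** *There are $\kappa_j>0$ such that $S=L+K$, where*

$$\|Kv\|_{C^2(\bar\Gamma_C)}\le C\|v\|_1\qquad\text{for all }v\in V. \tag{4}$$

*The functions $f$ and $Kv$ are real analytic in a neighborhood of $\bar\Gamma_C$ in $\Pi$.*

**Proof.** Fix $j$, choose coordinates with $\Pi_j=\{x_d=0\}$, and extend the constant tensor of (A2) to $\mathbb R^d$. For compactly supported $\varphi\in H^{1/2}(\Pi_j)^d$ let $\mathcal D_j\varphi$ be the elastic double layer potential; see [14, Chapter 6]. Its kernel is real analytic off the diagonal. The potential is locally $H^1$ up to $\Pi_j$ from both sides, solves the homogeneous elasticity system off $\operatorname{supp}\varphi$, and has jump $\varphi$ and continuous traction.

The negative of this traction is obtained from $\varphi$ by a Fourier multiplier $\mathcal M(\xi)$. The quadratic form of $\mathcal M(\xi)$ is the energy of the decaying solution with tangential frequency $\xi\neq0$ and prescribed jump. Hence $\mathcal M$ is Hermitian, positive definite, and positively homogeneous of degree one. Since the system is real, $\mathcal M(-\xi)=\overline{\mathcal M(\xi)}$. The map $z(x)\mapsto-z(-x)$ preserves the energy and changes the jump $\varphi(y)$ into $\varphi(-y)$, so also $\mathcal M(-\xi)=\mathcal M(\xi)$.

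It follows that there are $\kappa_j>0$ and $b_j\in\mathbb R^d$ with

$$b_j\cdot\nu=1,\qquad \mathcal M(\xi)b_j=\kappa_j|\xi|\nu .$$

Indeed, for $d=2$ we have $\mathcal M(\xi)=|\xi|\mathcal M(1)$ with a real matrix, and we take $b_j$ proportional to $\mathcal M(1)^{-1}\nu$. For $d=3$, invariance under reflection in $\Pi_j$ and rotation about $\nu$ allows $b_j=\nu$.

Choose cutoffs $\zeta_j\in C_c^\infty(\Omega)$, equal to one near $\bar\Gamma_j$, with disjoint supports in the neighborhoods of (A2). Put $Tv=\sum_j\zeta_j\mathcal D_j(v|_{\Pi_j}b_j)$ and $\Sigma=\bigcup_j\operatorname{supp}\nabla\zeta_j$. Then $Tv\in H$ and $\Lambda Tv=v$, and Green's formula gives

$$a(Tv,z)=\langle Lv,\Lambda z\rangle+\int_\Sigma Gv\cdot z\,dx\qquad\text{for all }z\in H.$$

Here $Gv$ collects the terms containing derivatives of the cutoffs. Since $\Sigma$ has positive distance from $\bar\Gamma_C$, we have $|Tv|+|Gv|\le C\|v\|_1$ on $\Sigma$. For the same reason, the transpose $G'$ maps $L^2(\Sigma)^d$ boundedly into the bounded holomorphic functions on a fixed complex neighborhood of $\bar\Gamma_C$.

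Let $Qv\in H_0$ solve $a(Qv,z)=\int_\Sigma Gv\cdot z\,dx$ for $z\in H_0$. Then $E=T-Q$ and $\|Ev\|_{L^2(\Sigma)}\le C\|v\|_1$. For $v,z\in V$ we obtain

$$\langle Sv,z\rangle=a(Tz,Ev)=\langle Lv,z\rangle+(G'Ev,z),\qquad \langle f,v\rangle=-a(\bar u,Qv)=-(G'\bar u,v).$$

Thus $K=G'E$ and $f=-G'\bar u$ have the stated properties. ∎

No sign or smallness of $K$ will be used.

### 2.3. Comparison Principle and Penalization Error

We use two estimates of Ros-Oton and Serra [15, Proposition 1.1, Corollaries 2.4 and 2.5]. For $v\in V$ and balls $B_R\subset\Gamma_C$ with $R\le1$,

$$\|v\|_{C^{1/2}(\Pi)}\le C\|Lv\|_\infty,\qquad \|v\|_{C^2(B_{R/2})}\le CR^{-2}\big(\|v\|_\infty+\|Lv\|_{C^2(B_R)}\big), \tag{5}$$

whenever the right-hand sides are finite.

Write $z=z^+-z^-$. If $z$ is a nonnegative constant plus an element of $H^{1/2}(\Pi)$, and $z\ge0$ outside $\Gamma_C$, then $z^-\in V$ and

$$\langle Lz,z^-\rangle=-\|z^-\|^2-\iint z^-(x)z^+(y)k(x-y)\,dx\,dy. \tag{6}$$

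For measurable $\theta:\Gamma_C\to[0,1]$ put

$$L_\theta=L+\gamma\theta,\qquad S_\theta=S+\gamma\theta,\qquad w_\theta=S_\theta^{-1}f.$$

By (6), $L_\theta^{-1}$ preserves positivity. Applying (6) to $z=\eta+\beta L^{-1}1-v$ gives, for $v\in V$ with $Lv\in L^2$ and constants $\eta,\beta\ge0$,

$$Lv\le\beta\ \text{ a.e. on }\{v>\eta\}\quad\Longrightarrow\quad v\le\eta+C\beta. \tag{7}$$

In particular $0\le L_\theta^{-1}1\le C$. So $L_\theta^{-1}$ is bounded in the $L^\infty$ norm and, by symmetry, in the $L^1$ norm, uniformly in $\gamma$ and $\theta$. The operators $S_\theta^{-1}:V^*\to V$ are uniformly bounded as well. From $S_\theta^{-1}=(\mathrm{id}-S_\theta^{-1}K)L_\theta^{-1}$ and $w_\theta=L_\theta^{-1}(f-Kw_\theta)$ we get

$$\|S_\theta^{-1}\xi\|_1\le C\|L_\theta^{-1}\xi\|_1\quad\text{for }\xi\in L^2,\qquad \|w_\theta\|+\|w_\theta\|_\infty\le C. \tag{8}$$

Each $w_\theta$ is continuous by (5). The functions $w^\gamma$ and $w_n$, $n\ge1$, are of this form.

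For $w\in V$ put $F_w=f-Kw$, and let $v=v[w]\in V$ solve the obstacle problem with this frozen load:

$$v\ge0,\qquad Lv-F_w\ge0,\qquad\langle Lv-F_w,v\rangle=0.$$

Note that $v[w^*]=w^*$.

**Proposition 2.2.**

(a) *For $w\in V$ we have $0\le Lv[w]-F_w\le\|F_w\|_\infty$ and $\|w-w^*\|_1\le C\|w-v[w]\|_1$. In particular $\lambda\in L^\infty$ and $w^*\in C^{1/2}(\Pi)$.*

(b) *We have $\|\lambda^\gamma\|_\infty\le C$ and $\|w^\gamma-w^*\|_1+\|w^\gamma-w^*\|^2\le C/\gamma$. Moreover, $\lambda^\gamma\to\lambda$ in $L^2$ as $\gamma\to\infty$.*

**Proof.** (a) If $Ly+\gamma\min(y,0)=F_w$, then (7) applied to $-y$ gives $\gamma y^-\le\|F_w\|_\infty$. As $\gamma\to\infty$ these penalized solutions converge to $v[w]$ in $V$. This proves the first assertion, a form of the Lewy–Stampacchia inequality. Next, $v=v[w]$ solves the obstacle problem for $S$ with load $f+K(v-w)$. Lipschitz dependence on the load and (4) give $\|v-w^*\|\le C\|v-w\|_1$, and the second assertion follows.

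(b) The first bound is the estimate for $y$ just proved, with $y=w=w^\gamma$. Let $v=v[w^\gamma]$. On $\{w^\gamma>v\}$ we have $\lambda^\gamma=0$, hence $L(w^\gamma-v)\le0$. On $\{v-w^\gamma>\|\lambda^\gamma\|_\infty/\gamma\}$ we have $v>0$, hence $L(v-w^\gamma)\le0$. By (7), $0\le v-w^\gamma\le C/\gamma$, and (a) yields the $L^1$ estimate. Finally,

$$c\|w^\gamma-w^*\|^2\le(\lambda^\gamma-\lambda,w^\gamma-w^*)\le\gamma^{-1}\big((\lambda,\lambda^\gamma)-\|\lambda^\gamma\|_2^2\big).$$

This gives the estimate in $V$ and also $\|\lambda^\gamma\|_2\le\|\lambda\|_2$. Since $\lambda^\gamma\to\lambda$ in $V^*$ by (3), the convergence is strong in $L^2$. ∎

### 2.4. Structure of the Contact Zone

Let $\partial\Gamma_C$ be the boundary of $\Gamma_C$ in $\Pi$, and put

$$O=\{w^*>0\},\qquad Z=\partial\Gamma_C\cup\{x\in\Gamma_C:w^*(x)=\lambda(x)=0\},\qquad V_0=\{v\in V:\lambda v=0\text{ a.e.}\}.$$

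For the linear rate, and only there, we need the following condition.

**(G)** There are $t_0>0$ and $M\ge1$ such that $\nabla w^*\ne0$ and $w^*|D^2w^*|\le M|\nabla w^*|^2$ on $\{0<w^*<t_0\}$.

**Proposition 2.3.**

(a) *The function $w^*$ is analytic in $O$, and $\lambda$ is continuous in $\Gamma_C$. The set $Z$ is compact and contains $\partial O$. There are Lipschitz functions $\psi:\Pi\to[0,1]$, equal to one near $Z$, with arbitrarily small $H^{1/2}(\Pi)$ norm.*

(b) *The space $C_c^\infty(O)$ is dense in $V_0$.*

(c) *If $d=2$, then* (G) *holds.*

**Proof.** (a) Fix $j$, with $\Pi_j=\{x_d=0\}$. Let $W$ be the Poisson extension of $w^*$ to $x_d>0$. By Proposition 2.1 and the Cauchy–Kovalevskaya theorem, there are a connected neighborhood $\Gamma'$ of $\bar\Gamma_j$ in $\Pi_j$ and a harmonic function $Y$ on a thin cylinder around $\Gamma'$, with $Y=0$ and $\kappa_j\partial_dY=f-Kw^*$ on $\Gamma'$. Then $U=W+Y$ is harmonic in the upper half of the cylinder, and

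$$U=w^*\ \text{ on }\Gamma',\qquad-\kappa_j\partial_dU=\lambda\ \text{ on }\Gamma_j.$$

Near each point of $\Gamma_j$, the even reflection of $U$ thus solves the thin obstacle problem for the Laplacian with zero obstacle. Such solutions are $C^{1,1/2}$ up to the hyperplane [16], and their free boundary has locally finite $\mathcal H^{d-2}$ measure [12, Theorem 1.1]. Hence $\lambda$ is continuous, $Z$ is compact, $\partial O\subset Z$, and $\partial O\cap\Gamma_j$ has $\sigma$-finite $\mathcal H^{d-2}$ measure.

By even and odd reflection, $w^*$ is analytic in $O$ and $\lambda$ is analytic in $\Gamma_j\setminus\bar O$. If $\lambda$ vanished on a component of the latter set, $U$ would have zero Cauchy data there. Then $U\equiv0$, contrary to (A3). So the zeros of $\lambda$ in $\Gamma_j\setminus\bar O$ are covered by countably many smooth curves if $d=3$, and are countable if $d=2$.

Consequently $Z$ has $\sigma$-finite $\mathcal H^{d-2}$ measure. Such subsets of $\mathbb R^{d-1}$ have zero $H^{1/2}$ capacity [17, Theorem 5.1.9]. As $Z$ is compact, there are Schwartz functions $\varphi$ of arbitrarily small $H^{1/2}$ norm with $\varphi\ge1$ on $Z$. Take $\psi=\min(1,2\varphi^+)$.

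(b) By truncation it suffices to approximate a bounded $v\in V_0$. Let $\psi_i$ be as in (a), with norms tending to zero. The functions $(1-\psi_i)v$ are bounded in $V$ and converge to $v$ in $L^2$, hence weakly in $V$. Each of them vanishes outside $\bar\Gamma_C$, near $Z$, and on the open set $\{\lambda>0\}$. Its support is therefore a compact subset of $O$. Mollification proves the claim, because closed subspaces are weakly closed.

(c) We use a classical complex variable argument; compare Lewy [18]. The holomorphic function $\Phi=(\partial_1U-i\partial_2U)^2$ is continuous up to $\Gamma'$ and real there, except at the two tips, because $\partial_1U\,\partial_2U=0$. It extends by reflection. Since $\nabla U$ is locally square integrable, the tips are at most simple poles.

On $O\cap\Gamma_j$ we have $((w^*)')^2=\Phi$. If this set is nonempty, then $\Phi\not\equiv0$, so $\Phi$ has finitely many zeros in $\bar\Gamma_j$. By Rolle's theorem $O$ has finitely many components. Inside a component and near one of its endpoints $x_0$,

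$$|(w^*)'(x)|=|x-x_0|^{l/2}\phi(x),$$

with an integer $l\ge-1$ and a positive analytic function $\phi$. There $w^*\le C|x-x_0|^{l/2+1}$ and $|(w^*)''|\le C|x-x_0|^{l/2-1}$. This proves (G). ∎

## 3. THE SEMISMOOTH NEWTON METHOD FOR LARGE PENALTY PARAMETERS

### 3.1. A Merit Functional Adapted to the Solution

Let $p^*\in V_0$ solve $\langle Lp^*,v\rangle=(1,v)$ for all $v\in V_0$. Problems of this type describe derivatives of obstacle problems with respect to the load [19]. We define the weight $\ell$ and the adjoint states $p_\theta$ by

$$\ell=1+Kp^*,\qquad p_\theta=S_\theta^{-1}\ell .$$

The purpose of this choice is the identity

$$L_\theta p_\theta=1+K(p^*-p_\theta), \tag{9}$$

in which $K$ acts only on a difference. We show next that this difference is small. Expanding the quadratic form and using $(\lambda,w^*)=0$, we find

$$\langle S(w_\theta-w^*),w_\theta-w^*\rangle+\gamma\int_{\Gamma_C}\theta w_\theta^2\,ds=(f+2\lambda,w^*-w_\theta). \tag{10}$$

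**Proposition 3.1.** *For every $\omega>0$ there is $\delta>0$ such that, for all $\gamma$ and $\theta$, the bound $\|w_\theta-w^*\|_1\le\delta$ implies $\|p_\theta-p^*\|\le\omega$.*

**Proof.** Consider pairs $(\gamma_i,\theta_i)$ whose states $y_i=w_{\theta_i}$ tend to $w^*$ in $L^1$, and put $p_i=p_{\theta_i}$. It suffices to show that $p_i\to p^*$ along a subsequence.

By (10), $y_i\to w^*$ in $V$ and $\gamma_i\int\theta_iy_i^2\to0$. Testing the equation for $p_i$ with $p_i$ bounds $\|p_i\|^2+\gamma_i\int\theta_ip_i^2$. Hence

$$\gamma_i\int_{\Gamma_C}\theta_i|y_i||p_i|\,ds\to0. \tag{11}$$

Along a subsequence, $p_i\to p$ weakly in $V$ and strongly in $L^2$. We have $-\gamma_i\theta_iy_i=Sy_i-f\to\lambda$ in $V^*$, and $|p_i|\to|p|$ weakly in $V$. Thus (11) gives $(\lambda,|p|)=0$, that is, $p\in V_0$.

For $v\in C_c^\infty(O)$, test the equation for $p_i$ with $(v/w^*)y_i$, which tends to $v$ in $V$. The penalty term tends to zero by (11), so $\langle Sp,v\rangle=(\ell,v)$. By Proposition 2.3(b) this holds for all $v\in V_0$. The function $p^*$ satisfies the same equation, so $p=p^*$. Finally,

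$$\limsup_i\langle Sp_i,p_i\rangle\le\lim_i(\ell,p_i)=\langle Sp^*,p^*\rangle,$$

and the convergence is strong. ∎

**Proposition 3.2.** *There are $\delta_0,C_1>0$ with the following property. If $\|w_\theta-w^*\|_1\le\delta_0$, then $L_\theta p_\theta\ge\frac12$. If in addition $S_\theta z=\xi$ with $0\le\xi\in L^2$, then*

$$\|L_\theta^{-1}\xi\|_1\le2(\ell,z),\qquad\|z\|_1\le C_1(\ell,z).$$

**Proof.** The first assertion follows from (4), (9), and Proposition 3.1. Since $L_\theta^{-1}\xi\ge0$,

$$(\ell,z)=(\xi,p_\theta)=(L_\theta^{-1}\xi,L_\theta p_\theta)\ge\tfrac12\|L_\theta^{-1}\xi\|_1 .$$

Now use (8). ∎

### 3.2. Superlinear Convergence with a Uniform Radius

For $n\ge1$ define the merit values and the residuals

$$m_n=(\ell,w^\gamma-w_n),\qquad\xi_n=\gamma\big(\chi_{n-1}w_n-\min(w_n,0)\big)\ge0.$$

For $\tau\in[0,1]$ let $\theta_\tau=(1-\tau)\chi_{n-1}+\tau\chi_n$, so that $w_{\theta_0}=w_n$ and $w_{\theta_1}=w_{n+1}$. From (3) we obtain, for every $\theta$ and $\tau$,

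$$S_\theta(w^\gamma-w_\theta)=\gamma\big(\theta w^\gamma-\min(w^\gamma,0)\big)\ge0,\qquad S_{\theta_\tau}(w_{\theta_\tau}-w_n)=\tau\xi_n\ge0. \tag{12}$$

**Proposition 3.3.** *For every $\delta\in(0,\delta_0]$ there are $\rho,\gamma_0>0$ such that* (1) *implies, for all $n\ge1$,*

$$\|w_n-w^*\|_1\le\delta,\qquad\|w^\gamma-w_n\|_1\le C_1m_n,\qquad\|w_{n+1}-w_n\|_1\le C_1(m_n-m_{n+1}). \tag{13}$$

**Proof.** We first estimate $w_1$. Put $w_0=\Lambda u^{(0)}$ and

$$\beta=\|w_0-w^*\|+\int_{I(u^{(0)})}\lambda\,ds.$$

By Proposition 2.2(b), $\beta$ is as small as we wish if $\rho$ is small and $\gamma_0$ is large. We assume $\beta\le1$.

Let $J(v)=\frac12\langle Sv,v\rangle-(f,v)$. The function $w_1$ minimizes $J(v)+\frac\gamma2\int\chi_0v^2$. The competitor $w_0^+$ has no penalty and satisfies $\|w_0^+\|\le\|w_0\|$ and $|w_0^+-w^*|\le|w_0-w^*|$. Together with (4) this gives

$$J(w_1)+\frac\gamma2\int_{\Gamma_C}\chi_0w_1^2\,ds\le J(w^*)+C\beta .$$

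On the other hand, $J(w_1)-J(w^*)\ge c\|w_1-w^*\|^2+(\lambda,w_1)$, and

$$-(\lambda,w_1)\le\frac\gamma2\int_{\Gamma_C}\chi_0w_1^2\,ds+\frac{\|\lambda\|_2^2}{2\gamma}+\|w_1\|_\infty\beta .$$

Using (8) we conclude that

$$\|w_1-w^*\|^2\le C(\beta+\gamma^{-1}). \tag{14}$$

We can therefore choose $\rho$ and $\gamma_0$ so that

$$\|w_1-w^*\|_1\le\delta/2,\qquad C_1|m_1|+\|w^\gamma-w^*\|_1\le\delta/2 .$$

Suppose inductively that $\|w_n-w^*\|_1\le\delta/2$ and $m_n\le m_1$. For every $\tau$ with $\|w_{\theta_\tau}-w^*\|_1\le\delta$, Proposition 3.2 applies to both equations in (12). It gives $(\ell,w_{\theta_\tau}-w_n)\ge0$ and

$$\|w^\gamma-w_{\theta_\tau}\|_1\le C_1(\ell,w^\gamma-w_{\theta_\tau})\le C_1m_n\le C_1m_1.$$

Hence in fact $\|w_{\theta_\tau}-w^*\|_1\le\delta/2$. The continuous function $\tau\mapsto\|w_{\theta_\tau}-w^*\|_1$ thus omits the interval $(\delta/2,\delta]$, and it stays in $[0,\delta/2]$. At $\tau=1$ we obtain the induction hypothesis for $n+1$. The last two estimates in (13) now follow from (12) and Proposition 3.2. ∎

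**Theorem 3.1.** *Assume* (A1)–(A3). *There are $\rho,\gamma_0>0$, depending only on the geometry, the elasticity tensor, and $g$, with the following property. For all $\gamma$ and $u^{(0)}\in H$ satisfying* (1), *the iterates $(u^{(n)},\mu^{(n)})$ of Algorithm 1 converge superlinearly to $(u^\gamma,\mu^\gamma)$ in $H^1(\Omega_C)^d\times L^2(\Gamma_C)$.*

**Proof.** Take $\rho,\gamma_0$ from Proposition 3.3. By (13), $m_n\ge0$ and $\sum_{n\ge1}\|w_{n+1}-w_n\|_1\le C_1m_1$. Since the $w_n$ are uniformly bounded, they converge in $L^2$ to some $w$. Then

$$\chi_nw_{n+1}=\min(w_n,0)+\chi_n(w_{n+1}-w_n)\to\min(w,0)\quad\text{in }L^2 .$$

By (3), $w_n\to w$ in $V$ and $Sw+\gamma\min(w,0)=f$. So $w=w^\gamma$ and $u^{(n)}\to u^\gamma$ in $H$. The iterates therefore enter the neighborhood in which (2) holds. ∎

The integral in (1) is at most $\|\mu^{(0)}-\mu^\gamma\|_1$ for any $\mu^{(0)}$ that vanishes on $I(u^{(0)})$, such as $\mu^{(0)}=\gamma\min(\Lambda u^{(0)},0)$. Thus the theorem gives a fixed radius for the pair $(u^{(0)},\mu^{(0)})$ in the space in which convergence is asserted.

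**Corollary 3.1.** *Assume* (A1)–(A3). *There is $\gamma_1$ such that $u^{(0)}=u^{\gamma_1}$ satisfies* (1) *for every $\gamma\ge\gamma_1$.*

**Proof.** The function $\mu^{\gamma_1}$ vanishes on $I(u^{\gamma_1})$. By Proposition 2.2(b), $(u^\gamma,\mu^\gamma)$ converges in $H\times L^2(\Gamma_C)$ as $\gamma\to\infty$. ∎

**Remark 3.1.** The integral in (1) can be dropped, for suitable $\rho$ and $\gamma_0$, if the first active set is replaced by $\{w_0<\sqrt\rho\}$. In the proof of (14) use the competitor $(w_0-\sqrt\rho)^+$. Since $w^*=0$ where $\lambda>0$, we have $\int_{\{w_0\ge\sqrt\rho\}}\lambda\le C\|w_0-w^*\|_1/\sqrt\rho$. This gives $\|w_1-w^*\|^2\le C\sqrt\rho$ for $\gamma\ge\rho^{-2}$. No other argument in this article uses the form of $\chi_0$.

## 4. UNIFORM RATES OF CONVERGENCE

Throughout this section (1) holds, with $\rho,\gamma_0$ chosen for some $\delta\le\delta_0$ by Proposition 3.3. Generic constants do not depend on $\delta$. The sequence $(m_n)$ is nonincreasing, and

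$$0\le m_n\le C\big(\|w_n-w^*\|_1+\gamma^{-1}\big)\le C(\delta+\gamma^{-1}). \tag{15}$$

We write $A_n=\{w_n<0\}$ and $F_n=f-Kw_n$. For $n\ge1$ the $F_n$ are uniformly bounded in $C^2(\bar\Gamma_C)$, and $Lw_n=F_n-\gamma\chi_{n-1}w_n$.

### 4.1. Release of Active Points

The open part of a crack exerts on the remaining part the pull

$$h_n(x)=\int w_n^+(y)k(x-y)\,dy\in[0,\infty].$$

The next result shows that a point is inactive once this pull exceeds the compressive load nearby. Part (b) adapts the barrier argument for almost nonnegative supersolutions in [13].

**Proposition 4.1.** *There are $C_2,C_3\ge1$ such that, with $\eta_n=C_2(m_{n-1}-m_n+\gamma^{-1})$, the following holds for $n\ge2$.*

(a) *$w_n\ge-\eta_n$.*

(b) *If $r>0$ and $F_n+h_n\ge C_3\eta_n/r$ on $B_{2r}(x_0)\cap\Gamma_C$, then $w_n\ge0$ on $B_r(x_0)$.*

**Proof.** (a) By (4), (12), and (13),

$$L_{\chi_{n-1}}(w_n-w_{n-1})=\xi_{n-1}-K(w_n-w_{n-1})\ge-C(m_{n-1}-m_n).$$

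Hence $w_n\ge w_{n-1}-C(m_{n-1}-m_n)$. If $C_2$ is large, then $\chi_{n-1}=1$ on $\{-w_n>\eta_n\}$, and on this set $L(-w_n)\le\|F_n\|_\infty-C_2\le0$. Now apply (7).

(b) Take a smooth $b:\Pi\to[0,1]$ with $b=0$ on $B_r(x_0)$, $b=1$ outside $B_{2r}(x_0)$, and $|Lb|\le C_3/r$. Put $z=w_n+\eta_nb$. By (a), $z^-$ vanishes outside $B_{2r}(x_0)\cap A_n$. On that set $Lw_n\ge F_n$. Since $z^+\ge w_n^+$, (6) yields

$$\|z^-\|^2\le-\int_{\Gamma_C}\big(F_n-C_3\eta_n/r+h_n\big)z^-\,ds\le0 .$$

So $z\ge0$, which proves the claim. ∎

For $0<r\le1$ let $k_r$ be obtained from $k$ by replacing $|x|$ with $\max(|x|,r)$. Then $h_n\ge k_r*w_n$, and

$$\int k_r\le Cr^{-1},\qquad\int|\nabla k_r|\le Cr^{-2},\qquad k_r\le Cr^{-3}. \tag{16}$$

### 4.2. An Algebraic Rate in Two and Three Dimensions

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, including* (1), *there is $C$, independent of $\gamma$ and $u^{(0)}$, such that*

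$$\|u^{(n)}-u^\gamma\|_{H^1}\le Cn^{-1/32}\qquad\text{for all }n\ge1.$$

**Proof.** *Step 1: small progress implies small error.* Fix $n\ge2$, and put $\Delta=\eta_n+\eta_{n+1}$, $v=v[w_{n+1}]$, and $e=v-w_{n+1}$. Since $L_{\chi_n}e\ge0$, we have $e\ge0$. The function $e$ is continuous. Let $t=e(x_0)\le C$ be its maximum. We claim that

$$t^{16}\le C\Delta. \tag{17}$$

We may assume $t>2\Delta$. Then $v(x_0)\ge t/2$ by Proposition 4.1(a). By Proposition 2.2(a) and (5), $v$ is uniformly bounded in $C^{1/2}(\Pi)$. So $v>0$ and $Lv=F_{n+1}$ on $B_R(x_0)$ with $R=ct^2\le1$, and $|D^2v|\le Ct^{-4}$ on $B_{R/2}(x_0)$.

The point $x_0$ belongs to $\bar A_n$. Otherwise $Le=0$ near $x_0$, so $e$ is $C^2$ there, whereas the integral formula for $L$ gives $Le(x_0)>0$.

Let $0<r\le R/2$. Proposition 4.1(b) with radius $r\sqrt\Delta$ now provides $x_1\in\Gamma_C$ with

$$|x_1-x_0|\le2r\sqrt\Delta,\qquad F_n(x_1)+h_n(x_1)\le C\sqrt\Delta/r.$$

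We pass from $x_1$ to $x_0$ and from $n$ to $n+1$ using (4), (8), (13), and (16). This gives

$$F_{n+1}(x_0)+(k_r*w_{n+1})(x_0)\le C\big(\sqrt\Delta\,r^{-1}+\Delta r^{-3}\big).$$

Since $e\le t$ everywhere and $e=0$ outside $\Gamma_C$,

$$\begin{aligned}ct&\le\int(e(x_0)-e(y))k_r(x_0-y)\,dy\\&\le Lv(x_0)+Crt^{-4}+C\Delta r^{-1}+(k_r*w_{n+1})(x_0)\\&\le C\big(rt^{-4}+\sqrt\Delta\,r^{-1}+\Delta r^{-3}\big).\end{aligned}$$

The second line uses Taylor's formula for $v$ on $B_r(x_0)$ and the bound $w_{n+1}(x_0)\ge-\Delta$. Choose $r=c't^5$, with $c'$ so small that $r\le R/2$ and the first term is absorbed. Then $t^{12}\le C\Delta$ or $t^{16}\le C\Delta$, and (17) follows. Proposition 2.2(a) and (15) give

$$m_{n+1}^{16}\le C\big(m_{n-1}-m_{n+1}+\gamma^{-1}\big). \tag{18}$$

*Step 2: removal of $\gamma^{-1}$.* Write $\min(w^\gamma,0)-\min(w_n,0)=\theta(w^\gamma-w_n)$ with $0\le\theta\le1$. Then $S_\theta(w^\gamma-w_n)=\xi_n$. For $y=L_{\chi_n}^{-1}\xi_n$ we have

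$$L_\theta^{-1}\xi_n=y+\gamma L_\theta^{-1}\big((\chi_n-\theta)y\big).$$

By (8), (12), and Proposition 3.2,

$$m_n\le C\|w^\gamma-w_n\|_1\le C\gamma\|y\|_1\le C\gamma(m_n-m_{n+1}).$$

Multiplying (18) by $m_{n+1}$ therefore yields $m_{n-1}\ge m_{n+1}(1+cm_{n+1}^{16})$. Since the $m_n$ are bounded, it follows that $m_{n+1}^{-16}\ge m_{n-1}^{-16}+c$ unless $m_{n+1}=0$. Hence $m_n\le Cn^{-1/16}$.

*Step 3: the energy norm.* For $n\ge2$ and $z=w^\gamma-w_n$, (3) gives

$$\langle Sz,z\rangle=(f+2\lambda^\gamma,z)+\int_{\Gamma_C}\gamma\big(\min(w^\gamma,0)^2-\chi_{n-1}w_n^2\big)\,ds.$$

The last integrand is at most $2\lambda^\gamma|z|$ on $A_{n-1}$ and at most $\lambda^\gamma|w^\gamma-w_{n-1}|$ elsewhere. By (13) and Proposition 2.2(b), $\|z\|^2\le Cm_{n-1}$. Since $u^\gamma-u^{(n)}=Ez$, the assertion follows for $n\ge2$. The case $n=1$ is covered by (8). ∎

No optimality is claimed for the exponent.

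### 4.3. Linear Convergence up to the Penalization Error

**Theorem 4.2.** *Assume* (A1)–(A3), *and if $d=3$ assume also* (G). *Then $\rho$ and $\gamma_0$ in Theorem 3.1 can be chosen so that* (1) *implies*

$$\|\Lambda u^{(n)}-\Lambda u^*\|_{L^\infty(\Gamma_C)}+\|u^{(n)}-u^*\|_{H^1}^2\le C\big(q^n+\gamma^{-1}\big)\qquad\text{for all }n\ge1,$$

*with $C$ and $q\in(0,1)$ independent of $\gamma$ and $u^{(0)}$.*

**Proof.** By Proposition 2.3(c), (G) holds in both cases. Put

$$e_n=w^*-w_n,\qquad t_n=\max_\Pi e_n\ge0,\qquad s_n=\sup_{A_n}w^*,$$

with $s_n=0$ if $A_n$ is empty. The error equation is

$$S_{\chi_n}e_{n+1}=\lambda+\gamma\chi_nw^*\ge0. \tag{19}$$

*Step 1: the maximum norm.* On $A_n\cup(\Gamma_C\setminus O)$ we have $e_{n+1}\le s_n+\eta_{n+1}$. On the remaining set $O\setminus A_n$ we have $Le_{n+1}=-Ke_{n+1}$. From (7) and the positivity of $L_{\chi_n}^{-1}$ we get, for $n\ge1$,

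$$-C\|e_{n+1}\|_1\le e_{n+1}\le t_{n+1}\le s_n+\eta_{n+1}+C\|e_{n+1}\|_1. \tag{20}$$

*Step 2: for any $\bar s>0$, if $\delta$ and $1/\gamma_0$ are small, then $s_n\le\bar s$ for all $n\ge2$.* Let $w^*(x_0)\ge\bar s$. For all small $r$, independently of $x_0$, we have $w^*\ge\bar s/2$ on $B_{3r}(x_0)$. On $B_{2r}(x_0)$ this gives

$$F_n+h_n\ge F_n+k_r*w_n\ge-C+c\bar s/r-C\delta/r^3.$$

Fix $r$ such that $-C+c\bar s/r\ge1$. By (15), for small $\delta$ and $1/\gamma_0$ the right-hand side exceeds $C_3\eta_n/r$. Then $x_0\notin A_n$ by Proposition 4.1(b).

*Step 3: for any $\omega>0$, if $\delta$ and $1/\gamma_0$ are small, then*

$$\|e_{n+1}\|_1\le\omega s_n+C\eta_{n+1}\qquad\text{for }n\ge2, \tag{21}$$

*with $C$ independent of $\omega$.* Write $e=e_{n+1}$, $p=p_{\chi_n}$, and $y=L_{\chi_n}^{-1}(\lambda+\gamma\chi_nw^*)\ge0$. By (8) and (19), $\|e\|_1\le C\|y\|_1$. Since $L_{\chi_n}p\ge\frac12$,

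$$y=e+L_{\chi_n}^{-1}Ke\le e+C_4\|e\|_1\min(1,p)$$

with a fixed constant $C_4$.

Given $\omega'>0$, take $\psi$ from Proposition 2.3(a) with $\|\psi\|_{H^{1/2}}\le\omega'$. Since $\partial O\subset Z$, there is $\bar s>0$ such that $\psi=1$ on $\{0<w^*\le\bar s\}$. By Step 2 and Proposition 3.1 we may assume $s_n\le\bar s$ and $\|p-p^*\|\le\omega'$. Set

$$\phi=C_4\|e\|_1|p-p^*|+(s_n+C_4\|e\|_1)\psi,\qquad z=\eta_{n+1}+\phi-y .$$

Outside $O$ we have $p^*=0$ and $e\le\eta_{n+1}$, so $z\ge0$. On $O\cap A_n$ we have $\psi=1$ and $e\le s_n+\eta_{n+1}$, so again $z\ge0$. On $O\setminus A_n$ we have $Ly=0$. Hence (6) gives $\|z^-\|^2\le-\langle L\phi,z^-\rangle$, and so $\|z^-\|\le\|\phi\|$. From $y\le\eta_{n+1}+\phi+z^-$ we infer

$$\|e\|_1\le C\eta_{n+1}+C\omega'(s_n+\|e\|_1).$$

For small $\omega'$ this is (21).

*Step 4: there is a fixed $\vartheta>0$ such that, if $\delta$ and $1/\gamma_0$ are small,*

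$$s_n\le(1-\vartheta)t_n+C(\eta_n+\|e_n\|_1)\qquad\text{for }n\ge3. \tag{22}$$

Let $c_0=1/(8M)$ and $0<\vartheta<c_0/64$, and put $t=\max\{t_n,C_5(\eta_n+\|e_n\|_1)\}$. The constants $\vartheta$ and $C_5$ are fixed below, independently of $\delta$. By (15), (20), and Step 2 we may assume $2t<t_0$. Points with $w^*>t$ do not belong to $A_n$. It therefore suffices to exclude from $A_n$ every $x_0$ with

$$(1-\vartheta)t\le\alpha:=w^*(x_0)\le t.$$

Put $R=\alpha/|\nabla w^*(x_0)|$. On the largest ball about $x_0$ in which $\alpha/2<w^*<2\alpha$ and $|\nabla w^*|<2\alpha/R$, condition (G) gives

$$|D^2w^*|\le8M\alpha/R^2. \tag{23}$$

If the radius of this ball were less than $c_0R$, integration would show that these strict inequalities persist on its closure, which is impossible. So (23) holds on $B_{c_0R}(x_0)\subset O$. In particular $R\le C$.

Let $F=f-Kw^*$ and $x\in B_{2\vartheta R}(x_0)$. We have $F(x)=Lw^*(x)$ and $w_n^+\ge(w^*-t)^+$. Thus

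$$F(x)+h_n(x)\ge\mathrm{p.v.}\!\int\big[w^*(x)-w^*(y)+(w^*(y)-t)^+\big]k(x-y)\,dy.$$

The bracket is at least $-t$, so the region $|y-x|>c_0R/2$ contributes at least $-Ct/R$. In the remaining ball the first two terms contribute at least $-Ct/R$, by (23).

For the third term consider points $y$ such that $s=|y-x_0|\in[16\vartheta R,c_0R/4]$ and $y-x_0$ makes an angle of at most $\pi/3$ with $\nabla w^*(x_0)$. These points satisfy $|y-x|\le2s\le c_0R/2$ and

$$w^*(y)-t\ge-\vartheta t+\frac{\alpha s}{2R}-\frac{4M\alpha s^2}{R^2}\ge\frac{ts}{8R}.$$

Integration in polar coordinates gives

$$F(x)+h_n(x)\ge\Big(c\log\frac{c_0}{64\vartheta}-C\Big)\frac tR,$$

with $c,C$ independent of $\vartheta$. Fix $\vartheta$ so that the parenthesis is at least $2$. Since $|F_n-F|\le C\|e_n\|_1$ and $R\le C$, a large $C_5$ ensures

$$F_n+h_n\ge t/R\ge C_3\eta_n/(\vartheta R)\quad\text{on }B_{2\vartheta R}(x_0).$$

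Proposition 4.1(b) gives $x_0\notin A_n$, and (22) follows.

*Step 5: contraction.* Combine (20), (21), and (22), with $\omega$ fixed sufficiently small. This choice determines $\delta$, $\rho$, and $\gamma_0$. Using also (15) and $m_n\le m_{n+1}+\eta_{n+1}$, we obtain for $n\ge2$

$$s_{n+1}\le(1-\vartheta/2)s_n+C\eta_{n+1},\qquad m_n\le C(s_n+\eta_{n+1}).$$

Add a small multiple $\beta$ of the second inequality to the first. For some $B>\beta$ this gives

$$s_{n+1}+\beta m_n\le(1-\vartheta/4)s_n+B\big(m_n-m_{n+1}+\gamma^{-1}\big).$$

Thus $X_n=s_n+Bm_n$ satisfies

$$X_{n+1}\le qX_n+B/\gamma,\qquad q=\max\{1-\vartheta/4,\,1-\beta/B\}<1.$$

It follows that $s_n$, $m_n$, and $\eta_{n+1}$ are bounded by $C(q^n+\gamma^{-1})$. Now (20) and (21) give the estimate in the maximum norm, and (10) gives the estimate in $H^1$. The indices $n=1,2$ are covered by (8). ∎

**Remark 4.1.** If $\lambda\ne0$, the term $\gamma^{-1}$ in the maximum norm estimate has the best possible order. Indeed, $\|w^\gamma-w^*\|_\infty\ge\|\lambda^\gamma\|_\infty/\gamma\ge c/\gamma$ for large $\gamma$, by Proposition 2.2(b). Corollary 3.1 applies equally to the constants $\rho,\gamma_0$ of Theorem 4.2. Under the assumptions of that theorem, $O(\log\gamma)$ steps of Algorithm 1 from one fixed starting point therefore compute the crack opening to the order of accuracy of the penalization itself.
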